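# The computational complexity of density-convoluted tensor support vector machines

Claude

*Autonomous unpublished manuscript*

The density-convoluted tensor support vector machine (DCT-SVM) is defined as the global minimizer of a non-convex objective, but existing algorithms only find stationary points. We show that the cost of finding the global minimum is decided by the convolution kernel. For the Gaussian kernel, fixed tuning parameters and arbitrary bounded data, we give a deterministic global algorithm whose running time is nearly linear in the size of the data and polynomial in the number of correct digits. The same task is NP-hard for the hinge loss and for the Huberized hinge loss, even with rank-one matrix coefficients. The Epanechnikov kernel admits a quasi-polynomial algorithm. A separation persists at statistical accuracy: under the exponential time hypothesis, the three non-Gaussian losses require polynomial time of degree proportional to $\lambda^{-2}$, where $\lambda$ is the ridge parameter. For matrix coefficients or bounded factors, our algorithm depends on both $\lambda$ and the bandwidth in an essentially optimal way.

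AMS 2000 subject classifications: Primary 62H30; secondary 68Q17, 90C26.

Keywords and phrases: Computational complexity, Convolution smoothing, Global optimization, Support vector machines, Tensor data classification.

## 1. INTRODUCTION

Images, brain scans and advertising records are naturally stored as multi-way arrays. A linear classifier for such data has one coefficient per entry, so it is customary to give the coefficient array a low-rank CANDECOMP/PARAFAC (CP) decomposition [23]. This reduces the number of parameters, but the fitting problem is no longer convex.

Wang, Zhou, Yang and Mai [21] combined the CP model with a ridge penalty on the factors and a hinge loss convolved with a kernel density, a device used earlier in [5, 20]. Their motivation for the convolution was computational. However, their risk bounds concern a global minimizer, their algorithm guarantees only stationarity, and they left global optimality open. It has also been unclear whether convolution makes the problem intrinsically easier, and whether it offers anything that the older Huberized hinge loss does not.

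Existing theory does not answer these questions. Many low-rank tensor problems are NP-hard [9]. Landscape results such as [13] rely on restricted strong convexity or on a large search rank. For general bounded inputs, there are approximation schemes for tensor problems [1, 3, 6, 16] and for non-convex risk minimization [8, 22], but their cost is exponential in a power of $1/\varepsilon$, where $\varepsilon$ is the error. They cannot reach the statistical scale $\varepsilon=n^{-1/2}$ in polynomial time.

In this work, we prove that density convolution changes the complexity of the tensor SVM. Table 1 summarizes the results. They require no distributional assumption, no special initialization and no increase in rank.

*Table 1. Time needed to minimize the objective globally within $\varepsilon$, for fixed tuning parameters and input size $I$. The exponent $\Theta(\lambda^{-2})$ refers to matrix coefficients or bounded factors, and its lower bound assumes the exponential time hypothesis.*

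| Loss | $\varepsilon=n^{-1/2}$ | $\varepsilon=2^{-b}$ |
|---|---|---|
| Gaussian DCT-SVM, logistic | $I\cdot\mathrm{polylog}(I)$ | $I\cdot\mathrm{poly}(b+\log I)$ |
| Epanechnikov DCT-SVM | $I^{\Theta(\lambda^{-2})}$ | quasi-polynomial |
| Hinge, Huberized hinge | $I^{\Theta(\lambda^{-2})}$ | NP-hard |

Our algorithm rests on two facts. The ridge penalty confines the non-convexity to a subspace whose dimension does not depend on the size of the data. After the other coordinates are minimized out, the Gaussian kernel leaves a function that is analytic on a dimension-free scale. For the NP-hardness, we hide an arbitrary rectifier network in the objective, using pairs of observations that compute one unit each without changing the optimal value.

Several ingredients have precedents. Quadratic programs with few negative eigenvalues can be approximated by a grid search [19], yet are NP-hard with a single negative eigenvalue [15]. The benefit of analyticity for maximizing functions in fixed dimension is studied in [11]. Exponentially long SVM regularization paths are constructed in [7], and the tent map is a standard source of oscillation in rectifier networks [17]. To our knowledge, the separations in Table 1 are new.

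### 1.1 Notations and structure

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathcal X_{(m)}$ for the mode-$m$ matricization, and $x_+=\max\{x,0\}$. Running times count bit operations, and $I$ is the length of the densely stored input. The constants $C,c>0$, and those implicit in $O(\cdot)$, may depend on the order $M$, the rank $R$ and the bounds $\Pi,C_0$ below. They depend on $\lambda$ or $\delta$ only where that parameter is declared fixed. The exponential time hypothesis (ETH) states that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$ [10].

Section 2 reviews DCT-SVM and describes its landscape. Section 3 states the complexity results, and Section 4 gives the algorithm. Section 5 contains a discussion. Proofs are in the appendix.

## 2. METHODOLOGY

### 2.1 Review of DCT-SVM

The data are $(y_i,\mathbf z_i,\mathcal X_i)_{i=1}^n$, where $y_i\in\{\pm1\}$, $\mathbf z_i\in\mathbb R^{p_0}$, $\mathcal X_i\in\mathbb R^{p_1\times\cdots\times p_M}$ and $M\ge2$. As in [21], we assume $\|\mathbf z_i\|,\|\mathcal X_i\|\le\Pi$. The coefficient tensor is
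$$\mathcal B=\sum_{l=1}^R\boldsymbol\beta^{(1l)}\circ\cdots\circ\boldsymbol\beta^{(Ml)},\qquad \beta_1^{(ml)}=1\ \text{ for } m<M.$$
Let $w$ collect the vector coefficient $\boldsymbol\alpha$ and the free entries of the factors, and let $\theta=(\alpha_0,w)$. The objective is
$$F(\theta)=\frac1n\sum_{i=1}^n\phi(m_i(\theta))+\lambda\|w\|^2,\qquad m_i(\theta)=y_i\big(\alpha_0+\mathbf z_i^\top\boldsymbol\alpha+\langle\mathcal B,\mathcal X_i\rangle\big).\tag{2.1}$$
This is problem (2.5) of [21] up to an additive constant. The ordering constraint imposed there can be restored by permuting the components. We take $\lambda,\varepsilon\in(0,1]$ and call $\theta$ an *$\varepsilon$-minimizer* if $F(\theta)\le\inf F+\varepsilon$.

The density-convoluted loss with bandwidth $\delta\in[0,1]$ is
$$\phi(x)=\mathbb E(1-x-\delta\zeta)_+,\tag{2.2}$$
where $\zeta$ has a symmetric density $K$. The kernels used in [21] are the Gaussian density and the Epanechnikov density $\frac34(1-x^2)_+$. The case $\delta=0$ is the hinge loss.

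The Huberized hinge loss with parameter $\delta'\in(0,1]$ equals $\sigma\phi(x/\sigma)$, where $K$ is uniform on $[-1,1]$, $\sigma=1-\delta'/2$ and $\delta=\delta'/(2\sigma)$. Multiplying the covariates, $\lambda$ and $\varepsilon$ by $\sigma$ converts the uniform-kernel problem into the Huberized one, so we identify the two.

### 2.2 The landscape

Let $r_0=\max\{1,(\phi(0)/\lambda)^{1/2}\}$. Every point with $F(\theta)\le F(0)$ has $\|w\|\le r_0$. Fix any $r\in[1,r_0]$ such that the restriction $\|w\|\le r$ does not change $\inf F$, and put
$$k=\lceil C_1r^{2M-4}\lambda^{-2}\rceil,\qquad L=k+\log(I/\varepsilon),\tag{2.3}$$
where $C_1$ is a large constant. Thus $k=O(\lambda^{-2})$ if $M=2$ or if the factors are known to be bounded. The choice $r=r_0$ is always valid and gives $k=O(\lambda^{-M})$.

For a subspace $V$, write $w=w_V+t$ with $w_V\in V$ and $t\in V^\perp$, and set $h=(\alpha_0,w_V)$.

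**Proposition 1.** *Suppose that $\phi$ is $C_0$-Lipschitz and that $\phi(x)+C_0x^2/2$ is convex. In time $I\cdot\mathrm{poly}(L)$ one can compute a rational subspace $V$ of dimension at most $k$ with the following property. Whenever $\|w_V\|\le3r$, the function $t\mapsto F(h,t)$ is $\lambda$-strongly convex on $\{\|t\|\le r\}$, and its minimizer $t(h)$ on that ball satisfies $\|t(h)\|\le r/2$.*

All local minimizers with $\|w\|\le r$ therefore lie on a graph of dimension at most $k+1$. It remains to minimize the *profile objective*
$$f(h)=F(h,t(h)).$$
Proposition 1 applies to every loss in Table 1. The losses differ in how complicated $f$ can be.

## 3. COMPLEXITY THEORY

### 3.1 Upper bounds

**Assumption 1.** *The loss satisfies the following conditions.*

1. *It is convex and nonincreasing, and $0\le\phi(x)\le C_0e^{-x}$ for $x\ge0$.*
2. *For some $\delta\in(0,1]$, it extends holomorphically to the strip $|\operatorname{Im}x|\le\delta$, where $|\phi'|\le C_0$.*
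3. *Both $\phi$ and $\phi'$ can be evaluated to $b$ bits in time polynomial in $b$.*

For the Gaussian kernel, $\phi'(x)=-\Phi((1-x)/\delta)$, where $\Phi$ is the standard normal distribution function. Since $|\Phi(x)|\le2$ for $|\operatorname{Im}x|\le1$, Assumption 1 holds with an absolute $C_0$ and with $\delta$ equal to the bandwidth. The logistic loss satisfies it with $\delta=1$.

**Theorem 1.** *Under Assumption 1, the deterministic Algorithm 1 returns an $\varepsilon$-minimizer of (2.1) in time*
$$I\cdot(L/\delta)^{O(k)}.$$

For fixed $\lambda$ and $\delta$, this is $I\cdot\mathrm{polylog}(I/\varepsilon)$. Approximating other losses by analytic ones gives the next result.

**Corollary 1.** *(a) For the hinge, Huberized and Epanechnikov losses, an $\varepsilon$-minimizer can be found in time $I(L/\varepsilon)^{O(k)}$.*

*(b) Fix $\lambda,\delta>0$. Suppose that $K$ is infinitely differentiable with compact support and that condition 3 of Assumption 1 holds. Then for every $\gamma>0$, an $\varepsilon$-minimizer can be found in time $O_\gamma(I^{1+\gamma}\varepsilon^{-\gamma})$.*

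The bound in part (a) is exponential in the number of correct digits. For a continuous piecewise polynomial kernel, this can be avoided.

**Theorem 2.** *Fix rational $\lambda,\delta>0$. Let $K$ be continuous, compactly supported and piecewise polynomial with rational coefficients and breakpoints, as the Epanechnikov kernel is. Then an $\varepsilon$-minimizer can be found in time $I^{O(\log^2L)}$.*

In particular, the Epanechnikov problem is not NP-hard unless every problem in NP has a quasi-polynomial algorithm.

### 3.2 Lower bounds

The following theorems hold for every $M\ge2$, already with $R=1$, $\Pi=4$ and no vector covariates.

**Theorem 3.** *Fix a rational $\lambda\in(0,1/400]$. Let $\phi$ be the hinge loss, or the Huberized hinge loss with any fixed rational parameter in $(0,1]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\varepsilon$-minimizer in time polynomial in $I$ and $\log(1/\varepsilon)$.*

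Thus a Lipschitz gradient, which is enough for the usual first-order convergence theory, does not make the global problem tractable. Theorem 3 uses an exponentially small $\varepsilon$, and Corollary 1(a) shows that an inverse polynomial one would not do. The next theorem gives a separation at statistical accuracy. In what follows, $H$ is an arbitrary computable function.

**Theorem 4.** *Assume ETH and fix $\gamma>0$. Let $\phi$ be the hinge loss, or the Huberized or Epanechnikov loss with fixed rational bandwidth. No algorithm finds an $n^{-\gamma}$-minimizer in time $H(\lambda)\,I^{o(\lambda^{-2})}$.*

The proof uses compact support and a polynomial lower bound on the Fourier transform of the kernel along a sufficiently dense sequence of frequencies. Every compactly supported kernel that is not infinitely differentiable has such a bound along some unbounded sequence. Corollary 1(b) is therefore close to a converse.

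**Theorem 5.** *Assume ETH and let $K$ be Gaussian.*

*(a) Fix $\gamma>0$ and let $\delta$ be part of the input. No algorithm finds an $n^{-\gamma}$-minimizer in time $H(\lambda)(I/\delta)^{o(\lambda^{-2})}$.*

*(b) Fix a rational $\delta\in(0,1]$. No algorithm finds an $\varepsilon$-minimizer in time $2^{o(\lambda^{-2})}\mathrm{poly}(I/\varepsilon)$, even on instances with $\lambda\asymp n^{-1/2}$.*

When $k=O(\lambda^{-2})$, part (a) shows that the exponent of $1/\delta$ in Theorem 1 has the right order. Part (b) shows that its dependence on $\lambda$ is optimal up to a logarithmic factor in the exponent. Part (a) also supports the proposal in [21] to keep the bandwidth fixed, since letting $\delta\to0$ brings back the cost of the hinge loss.

## 4. COMPUTATION

Each evaluation of $f$ is a strongly convex problem, which gradient descent solves. The following lemma shows that few evaluations are needed.

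**Lemma 1.** *Suppose that $\phi$ is real on $\mathbb R$, satisfies condition 2 of Assumption 1, and has $|\phi(0)|\le C_0$ and $\phi''\ge-C_0$ on $\mathbb R$. Let $\tau=(\delta/k)^{C_2}$ for a large constant $C_2$. Around every real $h_0=(\alpha_0,w_V)$ with $\|w_V\|\le2r$, the function $f$ extends holomorphically to the complex ball of radius $\tau$, where $|f|\le C(r^M+|\alpha_0|)$.*

**Algorithm 1** (Global minimization by profile interpolation)

1. Compute the subspace $V$ of Proposition 1 and an orthonormal basis for it.
2. Cover $\mathcal H=\{h:|\alpha_0|\le Cr^M+\log(1/\varepsilon),\ \|w_V\|\le r\}$ by grid cubes of diameter $\tau/2$.
3. On each cube, evaluate $f$ by gradient descent in $t$ at the product grid of Chebyshev points of degree $D=\lceil CL^2\rceil$. Form the interpolating polynomial.
4. Minimize each polynomial over its cube within $\varepsilon$, using Lemma 2 in the appendix. Let $\hat h$ be the best point found.
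5. Compute $t(\hat h)$ and return $(\hat h,t(\hat h))$.

Only step 4 is non-convex, and it does not touch the data. The error of the output is $O(\varepsilon)$, so we run the algorithm with $\varepsilon$ divided by a constant.

## 5. DISCUSSION

Both kernels proposed for DCT-SVM escape the NP-hardness of the tensor SVM at fixed tuning parameters, whereas Huberization does not. The Gaussian kernel further permits global minimization in nearly linear time.

These are worst-case results, and we do not claim that Algorithm 1 is practical for small $\lambda$. Its exponent is large, and Theorem 5 shows that this is unavoidable. In particular, with the choice $\lambda\asymp n^{-1/2}$ used in the risk bounds of [21], computing the estimator to inverse polynomial accuracy takes exponential time under ETH. Efficient guarantees at that accuracy will need assumptions on the data.

Two questions remain. We do not know whether the bound in Theorem 2 can be made polynomial. For $M\ge3$ without a bound on the factors, we only know that the best exponent lies between the orders $\lambda^{-2}$ and $\lambda^{-M}$.

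## A. APPENDIX: TECHNICAL PROOFS

We use two known algorithmic results.

**Lemma 2** (Chapter 13 of [2]). *Given $m$ polynomials of degree at most $\Delta$ in $q$ variables with $b$-bit integer coefficients, where $m,\Delta\ge2$, one can list all their realizable sign patterns in time $(m\Delta)^{O(q)}\mathrm{poly}(b)$. In the same time one can compute an algebraic point realizing each pattern and approximate it to $b$ bits.*

**Lemma 3** (Frequent directions [12]). *Given a matrix $A$ and an integer $\ell$, one can compute a matrix $A'$ with $\ell$ rows such that $\|A^\top A-A'^\top A'\|_{\rm op}\le2\|A\|^2/\ell$, using $O(\ell)$ arithmetic operations per entry of $A$.*

### A.1 Proofs of the upper bounds

*Proof of Proposition 1.* Split a direction $v$ in $w$-space into a block $v^{(0)}$ for $\boldsymbol\alpha$ and blocks $v^{(ml)}$ for the factors, with first entry zero when $m<M$. Define
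$$\|v\|_i^2=|\mathbf z_i^\top v^{(0)}|^2+\sum_{m,l}\|(\mathcal X_i)_{(m)}^\top v^{(ml)}\|^2.$$
If $\|w\|\le5r$, every factor has norm at most $6r$. Contracting $\mathcal X_i$ with $v^{(ml)}$ first and applying the Cauchy–Schwarz inequality gives
$$|Dm_i[v]|\le Cr^{M-1}\|v\|_i,\qquad |D^2m_i[v,v]|\le Cr^{M-2}\|v\|_i\|v\|.\tag{A.1}$$

The form $n^{-1}\sum_i\|v\|_i^2$ has $MR+1$ diagonal blocks. Each is $A^\top A$ for a matrix $A$ whose rows are rescaled covariate vectors or fibers, and $\|A\|\le\Pi$. Apply Lemma 3 to each block with $\ell=\lfloor k/(MR+1)\rfloor$, and let $V$ be the direct sum of the resulting row spaces. Then
$$n^{-1}\sum_i\|v\|_i^2\le C/k\quad\text{for every unit }v\in V^\perp.\tag{A.2}$$
Computing with $\mathrm{poly}(L)$-bit rational numbers changes only the constant.

Let $\mathcal L$ be the loss term of (2.1), and first suppose that $\phi$ is smooth. For unit $v\in V^\perp$, (A.1) and (A.2) give
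$$|D\mathcal L[v]|\le Cr^{M-1}k^{-1/2}\le\lambda r,$$
$$D^2\mathcal L[v,v]\ge-C\big(r^{2M-2}k^{-1}+r^{M-2}k^{-1/2}\big)\ge-\lambda.$$
Here we used (2.3) and $\lambda r^2\le C$. Hence $\nabla_t^2F\succeq\lambda\,\mathrm{Id}$. The radial derivative of $F$ in $t$ is at least $2\lambda\|t\|-\lambda r$, which is positive when $\|t\|>r/2$. The general case follows by mollifying $\phi$ and passing to the limit. □

*Proof of Lemma 1.* Let $t_0=t(h_0)$ and $Q=\nabla_t^2F(h_0,t_0)$. By Proposition 1, $\nabla_tF(h_0,t_0)=0$ and $\|Q^{-1}\|_{\rm op}\le1/\lambda$. Extend the penalty holomorphically as $\lambda\sum_jw_j^2$.

On the complex ball of radius $c\delta r^{1-M}$ around $(h_0,t_0)$, the derivatives of each $m_i$ have operator norm at most $Cr^{M-1}$. Hence $|\operatorname{Im}m_i|\le\delta/2$ there, and Cauchy's estimates give $|\phi''(m_i)|\le C/\delta$ and $|\phi'''(m_i)|\le C/\delta^2$. The second and third derivatives of $F$ on this ball therefore have operator norm at most $\Lambda=Cr^{3M}\delta^{-2}$, whatever the dimensions.

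Put $\tau_1=\lambda/(4\Lambda)$ and
$$T(h,t)=t-Q^{-1}\nabla_tF(h,t).$$
Since $r$ and $1/\lambda$ are at most $k$, a large $C_2$ ensures $\tau\le\lambda\tau_1/(2\Lambda)$. For complex $h,t$ with $\|h-h_0\|\le\tau$ and $\|t-t_0\|\le\tau_1$,
$$\|\partial_tT\|_{\rm op}\le2\Lambda\tau_1/\lambda=\tfrac12,\qquad\|T(h,t_0)-t_0\|\le\Lambda\tau/\lambda\le\tau_1/2.$$
So $T(h,\cdot)$ is a contraction of this $t$-ball into itself. Its iterates from $t_0$ are holomorphic in $h$ and converge uniformly.

For real $h$, the limit is a real stationary point of $F(h,\cdot)$ in $\{\|t\|\le r\}$, so it equals $t(h)$. This extends $t(h)$, and hence $f$. The bound on $|f|$ follows from $|\phi(x)|\le C_0(1+|x|)$. □

*Proof of Theorem 1.* Suppose that $\|w\|\le r$ and that $\alpha_0$ exceeds its bound in $\mathcal H$. Lowering $\alpha_0$ to that bound does not increase the loss of any negative observation, and it leaves each positive observation with loss at most $\varepsilon$. Large negative intercepts are treated symmetrically. Thus $\min_{\mathcal H}f\le\inf F+\varepsilon$.

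There are $(L/\delta)^{O(k)}$ cubes. Let $h$ lie in a cube with center $h_0$. By Lemma 1, the function $s\mapsto f(h_0+s(h-h_0))$ is holomorphic and bounded by $\mathrm{poly}(L)$ for $|s|<4$. The degree-$D$ Taylor polynomial of $f$ at $h_0$ therefore has error at most $\mathrm{poly}(L)2^{-D}$ on the cube.

Univariate Chebyshev interpolation has norm at most $D+1$ in the supremum norm [18]. The product interpolant therefore has error at most
$$\{1+(D+1)^{k+1}\}\,\mathrm{poly}(L)\,2^{-D}\le\varepsilon.\tag{A.3}$$
Bisection on the objective value and Lemma 2 carry out step 4 in time $(L/\delta)^{O(k)}$. It follows that $f(\hat h)\le\inf F+O(\varepsilon)$.

It is enough to evaluate $f$ within $\varepsilon(D+1)^{-k-1}$. Each inner problem has condition number $\mathrm{poly}(k/\delta)$, so it takes $\mathrm{poly}(L/\delta)$ gradient steps, each using $O(I)$ arithmetic operations and loss evaluations. These steps are contractions, so $\mathrm{poly}(L/\delta)$ bits of precision suffice. The total number of inner problems is $(L/\delta)^{O(k)}$. □

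*Proof of Corollary 1.* (a) Convolve $\phi$ with a Gaussian density of standard deviation $\varepsilon/4$. This changes $F$ by at most $\varepsilon/4$. The new loss has a closed form in terms of $\Phi$ and its derivative, and it satisfies Assumption 1 with strip width $\varepsilon/4$ and an absolute $C_0$. Apply Theorem 1.

(b) Let $U$ be an even function whose Fourier transform is smooth, compactly supported and equal to one near zero. Let $\psi$ be the convolution of $\phi$ with $U(\cdot/\eta)/\eta$. All moments of $U$ of positive order vanish, so $\sup|\psi-\phi|\le C_s\eta^s$ for every $s$.

The function $U$ is entire and decays rapidly in horizontal strips. Hence $\psi$ satisfies the hypotheses of Lemma 1 with strip width $\eta$ and with $C_0$ independent of $\eta$. Its profile objective is within $C_s\eta^s$ of $f$.

Run Algorithm 1 on $\phi$, using the cube size that corresponds to width $\eta$. The error (A.3) increases by at most $L^{O(k)}C_s\eta^s$. Choosing $\eta$ to make this at most $\varepsilon$ gives time $O_s(I\,\mathrm{poly}(L)\,\varepsilon^{-O(k/s)})$. Now take $s$ large. □

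*Proof of Theorem 2.* Here $k$ is constant, and $\phi''$ is bounded and Lipschitz. On the region of Proposition 1, $\nabla_t^2F$ is therefore bounded, Lipschitz and at least $\lambda\,\mathrm{Id}$, with dimension-free constants.

Start at $t=0$. A constant number of gradient steps with a small fixed step size reaches the region where Newton's method converges quadratically. All iterates stay within $r/2$ of $t(h)$. After $J=O(\log L)$ steps in total, the iterate $t_J(h)$ satisfies
$$f(h)\le F(h,t_J(h))\le f(h)+\varepsilon\quad\text{for all }h\in\mathcal H.$$

We execute these steps symbolically in $h$, using rational bases of $V$ and $V^\perp$. At step $j$ we maintain a partition of $\mathcal H$ into semialgebraic cells. On each cell, $t_j(h)$ is a vector of rational functions with a common nonvanishing denominator. Using Lemma 2, split each cell according to which polynomial piece of $\phi$ contains each margin $m_i(h,t_j(h))$. The next iterate is rational on each new cell.

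By Cramer's rule, one step multiplies degrees and coefficient lengths by at most $\mathrm{poly}(I)$. Both therefore remain at most $I^{O(J)}$. Since the number of variables is constant, each cell splits into at most $I^{O(J)}$ cells, in time $I^{O(J)}$. There are $I^{O(J^2)}$ cells in the end.

After one more split, $F(h,t_J(h))$ is rational on each cell. Bisection and Lemma 2 find a point within $\varepsilon$ of its infimum over $\mathcal H$. Since $f$ is Lipschitz, we may round this point and recompute $t$ numerically. □

### A.2 Encoding optimization problems as data sets

Take $M=2$ and $\mathcal B=(1,u^\top)^\top v^\top$, so that $w=(u,v)$. Larger $M$ is obtained by inserting middle modes of size one. If a covariate $\mathcal X$ has first row $x^\top$ and remaining rows $Z$, then
$$\langle\mathcal B,\mathcal X\rangle=\langle x,v\rangle+\langle u,Zv\rangle.$$
We specify an observation by this margin, and we include it both as $(1,\mathcal X)$ and as $(-1,-\mathcal X)$. The intercept enters the two copies with opposite signs, so $\alpha_0=0$ is optimal by convexity.

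Weights with a polynomially bounded common denominator are realized by repeating observations. Unused weight goes to $\mathcal X=0$. Irrational inputs can be rounded to $O(\log(I/(\lambda\varepsilon)))$ bits, because all relevant points have $\|w\|^2\le C/\lambda$. Evaluating $F$ at an $\varepsilon$-minimizer determines $\min F$ within $\varepsilon$, so it suffices to prove that this value is hard to approximate.

Let $a$ denote the first coordinate of $v$. It will play the role of the constant one.

**Lemma 4.** *Let $\phi$ be as in (2.2) with $|\zeta|\le1$, and let $\lambda\le1/200$. Define*
$$A(a)=\tfrac13\{\phi(a)-\phi(1)+(a-1)/2\}+\lambda(a-1)^2,$$
$$G(v)=A(a)+\lambda(\|v\|^2-a^2)-\|Sv\|^2+\langle g,v\rangle+\sum_j\omega_j\phi(\langle x_j,v\rangle),$$
*where $\omega_j\ge0$, $\sum_j\omega_j\le\frac13$, $\|x_j\|\le4$, $\|g\|\le\frac1{100}$, $\|S\|_{\rm op}^2\le2\lambda$ and $\|S\|^2\le1/(100\lambda)$. There are a data set with $\Pi=4$ and a known constant $c_G$ such that*
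$$\min_{\|v\|\le\lambda^{-1/2}}G(v)\ \le\ \min F-c_G\ \le\ \min_{a=1,\ \|v\|\le2}G(v).$$
*Moreover, $A(a)\ge\lambda(a-1)^2$, and $A(a)\ge|a-1|/6$ for the hinge loss.*

*Proof.* Use the margins $\langle x_j,v\rangle$ with weights $\omega_j$, and add two observations of weight $1/3$ with margins
$$a\qquad\text{and}\qquad-(\tfrac12-6\lambda)a-3\langle g,v\rangle+6\sqrt\lambda\,\langle u,Sv\rangle.$$
Both added covariates have norm at most one.

We have $\phi(x)\ge1-x$, with equality for $x\le0$. Apply this bound to the last margin and minimize over $u$. The minimum is attained at $u=Sv/\sqrt\lambda$ and equals $G(v)+c_G$. A minimizer of $F$ satisfies $\lambda\|v\|^2\le F(0)=1$, which gives the left inequality.

If $a=1$ and $\|v\|\le2$, the last margin at this $u$ is at most $-0.47+0.06+0.24<0$. The bound is then an equality, which gives the right inequality. The claims about $A$ hold because, by symmetry, $-1/2$ is a subgradient of $\phi$ at $1$. □

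### A.3 Proofs of the lower bounds

*Proof of Theorem 3.* By Section 2.1, it suffices to treat the uniform kernel with fixed rational $\delta\in[0,1]$ and $\lambda\le1/200$.

*Step 1: a network with one input.* Take a 3-SAT formula with $m$ variables. For $h\in\mathbb R$, put $s_0=h$ and
$$p_j^\pm=\big(\pm(2s_{j-1}-1)\big)_+,\qquad s_j=1-p_j^+-p_j^-,\qquad j=1,\dots,m.$$
Associate $p_j^+$ and $p_j^-$ with the two literals of variable $j$. For each clause form the unit $(1-2^m\sum p)_+$, summing over its literals. Let $\mathcal N(h)$ be the sum of the clause units.

Declare variable $j$ true when $p_j^+>0$. Every false literal then has value zero. If the formula is unsatisfiable, it follows that $\mathcal N\ge1$ everywhere.

Given a satisfying assignment, set $s_m=1/2$. Working backwards, set $s_{j-1}=1-s_j/2$ if variable $j$ is true and $s_{j-1}=s_j/2$ otherwise. The true literal of variable $j$ has value $1-s_j\ge2^{-m}$. Hence $\mathcal N(h)=0$ at $h=s_0\in[0,1]$.

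List the units in order as $p_j=(b_j+c_jh+\sum_{i<j}W_{ji}p_i)_+$ for $j=1,\dots,J$. Let $v=(a,h,t,t')$ with $t,t'\in\mathbb R^J$, and let $\omega=c/J$ for a small rational $c$ depending on $\lambda$ and $\delta$. Define
$$(\Psi(x),\kappa)=\begin{cases}(\omega x_+,\ 1),&\delta=0,\\ \big(\omega x_+^2/(4\delta),\ \omega/(\omega+4\delta\lambda)\big),&\delta>0,\end{cases}$$
$$Y_j(v)=\kappa^{-1}\varrho^{j}\Big(b_ja+c_jh+\sum_{i<j}W_{ji}\varrho^{-i}t_i\Big).$$
Choose $\varrho=2^{-\mathrm{poly}(J)}\le\omega^2$ so small that the linear map $Y=(Y_j)_j$ has Frobenius norm at most $\omega^2$.

At $a=1$, the recursion $t_j=\kappa(Y_j)_+$ has the solution $t_j^\circ(h)=\varrho^jp_j$. Thus $\mathcal N(h)=\langle o,t^\circ(h)\rangle$, where $o_j=\varrho^{-j}$ for clause units and $o_j=0$ otherwise.

*Step 2: two observations per unit.* For $\delta>0$,
$$\phi(x)=\frac{(1+\delta-x)_+^2}{4\delta}\quad(x\ge1-\delta),\qquad\phi(x)=1-x+\frac{(x-1+\delta)_+^2}{4\delta}\quad(x\le1+\delta).$$
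For unit $j$, use the following observations and the following affine function $z_j$.

| Case | Margins | Weights | $z_j$ |
|---|---|---|---|
| $\delta=0$ | $a-Y_j+t_j$ and $a+Y_j+t_j'$ | $\omega,\ \omega$ | $Y_j$ |
| $0<\delta<1$ | $(1+\delta)(a-Y_j+t_j)$ and $(1-\delta)(a-Y_j-t_j')$ | $\frac{\omega}{(1+\delta)^2},\ \frac{\omega}{(1-\delta)^2}$ | $Y_j+1-a$ |
| $\delta=1$ | $Y_j-t_j$ and $-Y_j-t_j'$ | $\omega,\ \omega$ | $Y_j$ |

For $\delta>0$, call $v$ *regular* if all $|z_j|,|t_j|,|t_j'|$ are at most $\delta/2$. For $\delta=0$, call it regular if $a=1$ and all $|z_j|$ are at most $\omega/(2\lambda)$. At regular points, the weighted loss $P_j(v)$ of the pair equals
$$\ell_j(v)+\Psi(z_j-t_j)+\Psi(-z_j-t_j'),$$
where $\ell_j$ is affine with coefficient norm $O(\omega)$, and $\ell_j=0$ if $\delta=0$.

The minimum of $\lambda x^2+\Psi(z-x)$ over $x$ is $\lambda\kappa z_+^2$, attained at $x=\kappa z_+$. For $\delta=0$, this holds when $z\le\omega/(2\lambda)$. Define
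$$E_j(v)=\lambda(t_j^2+t_j'^2)+P_j(v)-\ell_j(v)-\lambda\kappa z_j^2.$$
Since $z_+^2+(-z)_+^2=z^2$, strong convexity gives, at regular points,
$$E_j(v)\ge\lambda\{t_j-\kappa(z_j)_+\}^2.\tag{A.4}$$
Also, $E_j(v)=0$ at regular points with $t_j=\kappa(z_j)_+$ and $t_j'=\kappa(-z_j)_+$. Each pair thus computes its unit at zero cost.

Put $\Delta=\lambda/(36J\|o\|^2)$ and
$$G(v)=A(a)+\sum_jE_j(v)+\Delta\langle o,t\rangle.$$
Up to a known constant, this has the form in Lemma 4. One row of $S$ is $\sqrt\lambda$ times the coordinate vector of $h$. The other rows are $\sqrt{\lambda\kappa}$ times the linear parts of the $z_j$. Their squared norms sum to $O(J\omega)$, because $\kappa=O(\omega)$ if $\delta>0$ and $z_j=Y_j$ if $\delta=0$. Likewise $\|g\|=O(J\omega)$. The hypotheses of Lemma 4 therefore hold when $c$ is small.

*Step 3: the gap.* If the formula is satisfiable, take $a=1$, the value of $h$ from Step 1, $t=t^\circ(h)$ and $t_j'=\kappa(-z_j)_+$. This point is regular, has norm at most two, and gives $G=0$.

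Now suppose that the formula is unsatisfiable. We claim that $G\ge3\Delta/4$ on $\{\|v\|\le\lambda^{-1/2}\}$, and we first reduce to regular points.

- If $\delta>0$, then on this ball $G\ge\lambda\{(a-1)^2+\|t\|^2+\|t'\|^2\}-O(J\omega)$. Every point with $G\le\Delta$ is therefore regular.
- If $\delta=0$, then $G-A$ is $O(J\omega)$-Lipschitz in $a$, while $A\ge|a-1|/6$. Replacing $a$ by one does not increase $G$, and the new point is regular.

At a regular point, let $d^2=(a-1)^2+\sum_j\{t_j-\kappa(z_j)_+\}^2$. Comparing with the recursion for $t^\circ(h)$ gives
$$\|t-t^\circ(h)\|\le d+(\sqrt J+1)d+\tfrac12\|t-t^\circ(h)\|,$$
so $\|t-t^\circ(h)\|\le6\sqrt J\,d$. By (A.4),
$$G(v)\ge\lambda d^2-6\sqrt J\,\Delta\|o\|d+\Delta\mathcal N(h)\ge\Delta-\frac{9J\Delta^2\|o\|^2}{\lambda}=\frac{3\Delta}4.$$
The data set has polynomial size, and $\log(1/\Delta)$ is polynomial. Accuracy $\varepsilon=\Delta/10$ therefore decides satisfiability. □

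*Proof of Theorem 4.* Under ETH, no algorithm decides in time $H(q)N^{o(q)}$ whether an $N$-vertex graph has a clique of size $q$ [4]. Given such a graph with $q\ge200$, set $\lambda=1/\lceil\sqrt{200q}\rceil$ and $v=(a,h)$ with $h\in\mathbb R^q$.

*Step 1: a trigonometric polynomial.* The Fejér kernel
$$\mathsf F(s)=\left\{\frac{\sin(Ns)}{2N\sin(s/2)}\right\}^2$$
has degree $2N-1$. It equals one at zero, and its $2N$ translates by multiples of $\pi/N$ sum to one. For each vertex $l\in\{1,\dots,N\}$, put $s_l=(2l-1)\pi/(2N)$ and $\pi_l(s)=\mathsf F(s-s_l)+\mathsf F(s+s_l)$. These functions are even and nonnegative, they sum to one, and $\pi_l(s_l)=1$.

Let $\Xi(s,s')=\sum\pi_l(s)\pi_{l'}(s')$, summing over the ordered pairs $(l,l')$ that are equal or nonadjacent. Since $\Xi$ is even and takes values in $[0,1]$,
$$\Xi(s,s')=\sum_{|e|,|e'|<2N}c_{ee'}\cos(es+e's'),\qquad|c_{ee'}|\le1.$$
Define
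$$W(h)=\sum_{i\ne j}\Xi(\pi\sqrt q\,h_i,\pi\sqrt q\,h_j).$$
This is the expected number of equal or nonadjacent ordered pairs when $q$ vertices are drawn independently, the $i$-th with probabilities $\pi_l(\pi\sqrt q\,h_i)$. If there is no clique, then $W\ge1$ everywhere. If there is one, then $W$ vanishes at a point with $\|h\|\le1$.

*Step 2: producing cosines from the loss.* Write $\chi(\xi)=\mathbb E\cos(\delta\xi\zeta)$. With $s=\delta\xi$, this equals $1$, $\sin(s)/s$ and $3(\sin s-s\cos s)/s^3$ for the three losses. We can therefore choose $\xi\ge4\pi N\sqrt{q/\lambda}$, of the same order as this bound, with $|\chi(\xi)|\ge c\xi^{-2}$. When $\delta>0$, take $\delta\xi\in\pi/4+2\pi\mathbb Z$.

For $|\kappa|\le1$, consider the nonnegative mixture of losses
$$U_\kappa(a,z)=\int_{-1}^3\{\phi(ba+z)+\phi(ba-z)\}\{1+\kappa\cos(\xi(1-b))\}\,db.$$
The distributional derivative $\phi''$ is the law of $1-\delta\zeta$, which is supported in $[0,2]$. For $|z|<1$, it follows that $\partial_z^2U_\kappa(1,z)=2+2\kappa\chi(\xi)\cos(\xi z)$. Since $U_\kappa$ is even in $z$,
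$$U_\kappa(1,z)=\text{const}+z^2-2\kappa\chi(\xi)\xi^{-2}\cos(\xi z),\qquad|z|\le1.\tag{A.5}$$

Let $U(a,h)$ be the sum of $U_\kappa(a,z)$ over all $i\ne j$ and $|e|,|e'|<2N$, with
$$z=\pi\sqrt q\,(eh_i+e'h_j)/\xi,\qquad\kappa=-c_{ee'}\operatorname{sign}\chi(\xi).$$
Its total mixing mass is at most $m_0=256q^2N^2$. If $\|h\|\le\lambda^{-1/2}$, then every $|z|$ is at most one. The cross terms in $\sum z^2$ cancel, so (A.5) gives
$$U(1,h)=\text{const}+\mu\|h\|^2+2|\chi(\xi)|\xi^{-2}W(h)$$
for a known $\mu>0$.

*Step 3: the gap.* Apply Lemma 4 to the mixture $\eta U$, with $g=0$ and $Sv=(\lambda+\eta\mu)^{1/2}h$. Put $\Delta=2\eta|\chi(\xi)|\xi^{-2}$. Choose $\eta\ge1/\mathrm{poly}(Nq)$ small enough that
$$\eta m_0\le\tfrac14,\qquad\eta\mu\le\lambda,\qquad9\eta^2m_0^2/(4\lambda)\le\Delta/10.$$
Then $\|S\|^2\le2q\lambda\le1/(100\lambda)$, as the lemma requires.

The quadratic terms cancel, so $G(1,h)=\text{const}+\Delta W(h)$. Varying $a$ lowers $G$ by at most
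$$\max_a\{3\eta m_0|a-1|-\lambda(a-1)^2\}\le\Delta/10.$$
The integrands and mixing densities have polynomially bounded Lipschitz constants. We may therefore replace the integrals by $\mathrm{poly}(Nq)$ equally weighted observations, changing $G$ by at most $\Delta/10$ on $\{\|v\|\le\lambda^{-1/2}\}$.

Accuracy $\Delta/10$ now decides the clique problem. Repeat the whole data set until $n^{-\gamma}\le\Delta/30$. We still have $I\le\mathrm{poly}(Nq)$, and $\lambda^{-2}=\Theta(q)$, so the excluded running time would contradict ETH. □

*Proof of Theorem 5.* (a) The Gaussian loss is uniformly within $\delta$ of the hinge loss. Use the hinge instances from the proof of Theorem 4 with a rational $\delta\in[\Delta/60,\Delta/30]$. An $n^{-\gamma}$-minimizer for the Gaussian loss is then a $(\Delta/10)$-minimizer for the hinge loss, and $I/\delta\le\mathrm{poly}(Nq)$.

(b) Under ETH, the independence number $\iota$ of a graph with $m$ vertices and $O(m)$ edges cannot be computed in time $2^{o(m)}$. This is a standard consequence of the sparsification lemma [10]. Let $\mathcal J$ be the set of ordered pairs of equal or adjacent vertices. The Motzkin–Straus theorem [14] states that
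$$\min_{\|v\|=1}\sum_{(i,j)\in\mathcal J}v_i^2v_j^2=1/\iota.\tag{A.6}$$

Let $u,v\in\mathbb R^m$ and $s_0=m^{-1/2}$. Give weight $1/2$ to the margin $s_0\langle u,v\rangle$, and set $\lambda=-s_0\phi'(s_0)/4\asymp m^{-1/2}$. Up to a known constant, this observation and the penalty contribute
$$\lambda\|u-v\|^2+\tfrac12\{\phi(s)-\phi(s_0)-\phi'(s_0)(s-s_0)\},\qquad s=s_0\langle u,v\rangle.$$
This vanishes on $\mathcal S=\{u=v,\ \|v\|=1\}$. Since $\phi''$ is continuous and positive, it is at least
$$\frac cm\min\{1,\ \|u-v\|^2+(\langle u,v\rangle-1)^2\}.\tag{A.7}$$

Put $\eta=m^{-3}$. For each $(i,j)\in\mathcal J$, add the two margins $\pm\eta u_iv_j$, each with weight $1/(4|\mathcal J|)$. After subtracting $\phi(0)/2$, their contribution is nonnegative by convexity. For bounded $u$ and $v$, it equals
$$\kappa\Big\{\sum_{(i,j)\in\mathcal J}u_i^2v_j^2+O(\eta^2)\Big\},\qquad\kappa=\frac{\eta^2\phi''(0)}{4|\mathcal J|}.$$

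Comparison with a point of $\mathcal S$ shows that (A.7) is $O(\kappa)$ at a global minimizer. Since $m\kappa=O(\eta^2)$, the minimizer is within $O(\eta)$ of $\mathcal S$. The quartic sum is $O(1)$-Lipschitz there, so (A.6) gives
$$\min F=\text{const}+\kappa\{1/\iota+O(\eta)\}.$$
Distinct values of $1/\iota$ differ by at least $m^{-2}$. Accuracy $\varepsilon=\kappa/(10m^2)$ therefore determines $\iota$ for large $m$. Finally, $n\asymp m\asymp\lambda^{-2}$ and $I/\varepsilon\le\mathrm{poly}(m)$. □

## REFERENCES

[1] Barak, B., Kelner, J. and Steurer, D. (2014). Rounding sum-of-squares relaxations. *Proceedings of STOC*. arXiv:1312.6652.

[2] Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

[3] Bernasconi, M. and Malavolta, G. (2026). Polynomial-time algorithms for nuclear tensor norms and multipartite quantum separability. arXiv:2610.03637.

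[4] Chen, J., Huang, X., Kanj, I. A. and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* **72**, 1346–1367.

[5] Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business and Economic Statistics* **39**, 338–357.

[6] Fernandez de la Vega, W., Karpinski, M., Kannan, R. and Vempala, S. (2005). Tensor decomposition and approximation schemes for constraint satisfaction problems. *Proceedings of STOC*.

[7] Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* **3**, 168–195.

[8] Goel, S., Klivans, A., Manurangsi, P. and Reichman, D. (2021). Tight hardness results for training depth-2 ReLU networks. *Proceedings of ITCS*. arXiv:2011.13550.

[9] Hillar, C. J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *Journal of the ACM* **60**, Article 45.

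[10] Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**, 512–530.

[11] Kawamura, A., Müller, N., Rösnick, C. and Ziegler, M. (2015). Computational benefit of smoothness: Parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. *Journal of Complexity* **31**, 689–714.

[12] Liberty, E. (2013). Simple and deterministic matrix sketching. *Proceedings of KDD*.

[13] McRae, A. D. and Zhang, R. Y. (2026). Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[14] Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17**, 533–540.

[15] Pardalos, P. M. and Vavasis, S. A. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* **1**, 15–22.

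[16] Song, Z., Woodruff, D. P. and Zhong, P. (2019). Relative error tensor low rank approximation. *Proceedings of SODA*. arXiv:1704.08246.

[17] Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of COLT*.

[18] Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

[19] Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* **57**, 279–311.

[20] Wang, B., Zhou, L., Gu, Y. and Zou, H. (2023). Density-convoluted support vector machines for high-dimensional classification. *IEEE Transactions on Information Theory* **69**, 2523–2536.

[21] Wang, B., Zhou, L., Yang, J. and Mai, Q. (2024). Density-convoluted tensor support vector machines. *Statistics and Its Interface* **17**, 231–247.

[22] Zhang, Y., Lee, J. D., Wainwright, M. J. and Jordan, M. I. (2015). Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.

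[23] Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association* **108**, 540–552.
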